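\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Cnn{\C^{n\times n}}
\def\N{\mathcal{N}}
\def\F{\mathcal{F}}
\def\T{\mathsf{T}}
\def\oA{\overline{A}}
\def\e{\varepsilon}
\def\la{\lambda}
\def\mum{\mu_{\max}}
\def\dist{\mathsf{dist}}
\def\Filter{\textsf{Filter}}
\def\One{\textsf{One\_Eigenpair}}
\def\Cert{\textsf{Certified\_Eigenpair}}

\title{\bf A randomized $O(n^{2.208})$ algorithm for one eigenpair\\ of a Gaussian matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
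\maketitle

\begin{quote}\small
{\bf Abstract.}
We compute one eigenpair of a complex Gaussian $n\times n$ matrix $A$ with $O(n^{2.208})$ expected operations in exact arithmetic. Except with an inverse-polynomial probability chosen in advance, the output is an approximation \`a la Smale. The same bound holds in smoothed analysis around any matrix of Frobenius norm at most one, provided the entries are perturbed with standard deviation $\sigma\ge n^{-0.85}$. The best earlier bound was the cost $n^{\omega+o(1)}$ of diagonalizing the whole matrix, where the current estimate is $\omega\le 2.25$. Our algorithm multiplies $A$ about $\sqrt{n/s}$ times by blocks of $s$ vectors, using fast rectangular multiplication. For centered Gaussian input, we prove that this number is optimal up to logarithmic factors among algorithms that see $A$ only through products $AX$. The probability of error can be removed at the price of about one matrix inversion.
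\end{quote}

\hfill\begin{minipage}{8.5cm}\small
{\em Our running time is optimal up to polylogarithmic factors, in the sense that verifying that a given similarity diagonalizes a matrix requires at least matrix multiplication time.}

\hfill J.~Banks et al.~\cite{BGKS}
\end{minipage}
\bigskip

\section{Introduction}

\subsection{The problem}

B\"urgisser and Cucker \cite[Theorem~2.22]{BC} showed that one eigenpair of a complex Gaussian matrix can be approximated at average cost $O(n^8)$ and smoothed cost $O(n^8/\sigma^2)$. Since then the cost of computing \emph{all} the eigenpairs has come down to $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. The quotation above explains why one expects no further progress in that exponent.

The explanation does not apply to a single eigenpair, whose residual can be checked in $O(n^2)$ operations. To our knowledge, however, no exponent smaller than $\omega$ has been established for one eigenpair, even on average. In this paper we go below the best known bound on $\omega$, in both the average and the smoothed analysis.

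The idea is the following. The eigenvalues of a Gaussian matrix fill a disc. A polynomial of degree about $m$ can be made negligible on this disc except in a region of relative diameter $1/m$ at the boundary. That region contains about $s=n/m^2$ eigenvalues, so the polynomial evaluated at $A$ is almost a matrix of rank $s$. We can recover it with about $m$ products of $A$ by blocks of $s$ vectors. For a suitable $s$, these products together cost less than the best known bound for one square product.

Two difficulties arise. For the smoothed analysis we must count eigenvalues in small discs, with high probability and for an arbitrary center of the perturbation. Moreover, $A$ is not normal and no gap separates the eigenvalues we keep from those we discard. Hence we cannot expect to have an invariant subspace on which to project.

\subsection{A few words on the guarantees}

As in \cite{BC}, the goal is an approximation \`a la Smale, that is, a pair from which Newton's method converges quadratically from its first step. Our algorithm takes a tolerance $\e$ and always returns a pair with relative residual at most $\e$. This pair is an approximation \`a la Smale unless the input is very badly conditioned. In the ranges considered below, such inputs have probability at most $\e$.

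The algorithm of \cite{BC} has no probability of error, so in this respect its guarantee is stronger. We give a second version that has none either. It ends with a test that inverts one matrix, and therefore it does not go below the cost of matrix multiplication.

\subsection{A few words on complexity}

Let the input be $\oA+\sigma G$, where $\|\oA\|_F\le1$ and $G$ has independent standard complex Gaussian entries. The choice $\oA=0$ gives the average analysis. For inverse-polynomial $\e$ we obtain the following expected costs.

\begin{center}
\begin{tabular}{l|c|c|c}
multiplication algorithms & one square product & one eigenpair & valid for\\ \hline
classical & $O(n^3)$ & $O(n^{5/2}\log^2n)$ & $\sigma\ge n^{-1/2}$\\
bounds of 2024 \cite{VXXZ} & $O(n^{2.372})$ & $O(n^{2.295})$ & $\sigma\ge n^{-3/4}$\\
bounds of 2026 \cite{O1,Uz,ABZ} & $n^{2.25+o(1)}$ & $O(n^{2.208})$ & $\sigma\ge n^{-0.85}$
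\end{tabular}
\end{center}

More generally, the exponent is below $9/4$ whenever $\sigma\ge n^{-\beta}$ for a fixed $\beta<1$. These statements compare upper bounds. We do not prove that our exponent is smaller than the true value of $\omega$, which may be $2$. We claim no improvement on the state of the art for much smaller $\sigma$, or for the computation of all eigenpairs.

\subsection{A few words on the model of computation}

We work in exact arithmetic, as does \cite{BC}, and we give no analysis of rounding errors. Arithmetic operations, comparisons, roots of positive numbers, and draws from Gaussian or uniform distributions have unit cost. We have made no attempt to obtain small constants.

\subsection{Previous and related work}

Armentano, Beltr\'an, B\"urgisser, Cucker and Shub \cite{ABBCS} lowered the average cost for one eigenpair to $O(n^7)$. Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS} gave a stable randomized diagonalization algorithm that runs in nearly matrix multiplication time. Used with inverse-polynomial accuracy, it yields approximations \`a la Smale for Gaussian input. This is the bound we improve. More recently, Colbrook obtained a deterministic algorithm \cite{Col1} and one with logarithmic precision \cite{Col2}, both of nearly cubic cost.

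Several of our tools are known. Polynomial filtering is classical \cite{Saad}, and we use the randomized range finder of \cite{HMT}. Shah, Srivastava and Zeng \cite{SSZ} estimate the spectral radius of a perturbed matrix from the norm of a high power applied to a vector, as we do. Trading block size against the number of iterations is a known technique in low-rank approximation \cite{BCW}, and Kacham and Woodruff \cite{KW} combined it with fast rectangular multiplication. For symmetric random matrices, Zhang \cite{Zh} studies the polynomial degree needed to approximate the top eigenvector.

Our count of eigenvalues is related to the Wegner estimate of Erd\H{o}s and Ji \cite{EJ}, which concerns the bulk of the spectrum and a center of bounded norm. We need a bound with neither restriction. Its proof counts zeros of a random determinant, in the tradition of \cite{HS}. The function $\Phi$ used there is a finite-dimensional form of the logarithmic potential of a circularly perturbed operator, whose density is bounded in \cite{BYZ}.

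Our lower bound follows the likelihood-ratio method of Simchowitz, El Alaoui and Recht \cite{SER}, which was extended to nonsymmetric spiked matrices in \cite{CZ}. Here there is no spike. We plant one of the matrix's own eigenpairs instead, using the integration formula of \cite{BC}.

\subsection{Structure of the exposition}

Section~\ref{s:main} contains the definitions, the algorithms and the statements. The main results are Theorem~\ref{t:main} and Corollary~\ref{c:exp}, complemented by Theorems~\ref{t:cert} and~\ref{t:lower}. Sections~\ref{s:res} to~\ref{s:lower} contain the proofs.

\section{Preliminaries, Algorithms, and Main Results}\label{s:main}

\subsection{Condition numbers}

Throughout, $n\ge2$. We write $\|\ \|$ for the Euclidean and operator norms, $\|\ \|_F$ for the Frobenius norm, and $\rho(A)$ for the spectral radius. A scalar added to a matrix stands for that multiple of the identity. Logarithms without a subscript are natural.

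For $A\in\Cnn$, $\zeta\in\C$ and a unit vector $w$, let $A_{\zeta,w}$ be the compression of $A-\zeta$ to $w^\perp$, and let
\[
 \mu(A,\zeta,w):=\|A\|_F\,\|A_{\zeta,w}^{-1}\|,
\]
which is $\infty$ if $A_{\zeta,w}$ is singular. If $A$ has simple eigenvalues, with eigenpairs $(\la_j,v_j)$, put
\[
 \nu(A):=\max_j\|A_{\la_j,v_j}^{-1}\|,\qquad \mum(A):=\|A\|_F\,\nu(A).
\]
The spectral projectors are $P_j=v_ju_j^*$, where $u_j$ is the left eigenvector with $u_j^*v_j=1$. If $\|A\|_F\le1$ and $\nu(A)\le t$ with $t\ge1$, then
\begin{equation}\label{e:cond}
 \sum_j\|P_j\|\le 2nt,\qquad |\la_i-\la_j|\ge1/t\quad(i\ne j).
\end{equation}
The first inequality follows from $\|P_j\|^2\le1+\mu(A,\la_j,v_j)^2$, see \cite[Lemma~3.3]{BC}. The second holds because $\la_i-\la_j$ is an eigenvalue of $A_{\la_j,v_j}$.

\subsection{Approximate eigenpairs}

Let $d_\P(w,v)$ be the angle between the lines $\C w$ and $\C v$, and let
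\[
 \dist\big((\zeta,w),(\la,v)\big)^2:=|\zeta-\la|^2/\|A\|_F^2+d_\P(w,v)^2 .
\]
A pair is an \emph{approximate eigenpair} of $A$ if, for some simple eigenpair and every $k\ge1$, its $k$th Newton iterate is defined and is closer to that eigenpair by a factor of at least $2^{2^k-1}$. See \cite[\S2.5]{ABBCS} for the Newton map. We only need the following criterion \cite[Theorem~2.12]{ABBCS}. If $(\la,v)$ is a simple eigenpair and
\begin{equation}\label{e:smale}
 \dist\big((\zeta,w),(\la,v)\big)\le\frac1{5\mu(A,\la,v)},
\end{equation}
then $(\zeta,w)$ is an approximate eigenpair. In Section~\ref{s:res} we turn this into a test on the residual.

\begin{proposition}\label{p:test}
Let $\|A\|_F=1$ and $\|w\|=1$. Put $\zeta:=w^*Aw$, $r:=\|Aw-\zeta w\|$ and $\beta:=\|A_{\zeta,w}^{-1}\|_F$.
\begin{itemize}
\item[\rm(a)] If $\beta<\infty$ and $50\beta^2r\le1$, then $(\zeta,w)$ is an approximate eigenpair of $A$.
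\item[\rm(b)] If $t\ge1$, $\mum(A)\le t$ and $200nt^3r\le1$, then the hypothesis of {\rm(a)} holds, and some eigenpair of $A$ lies at distance at most $7nt^2r$ from $(\zeta,w)$.
\end{itemize}
\end{proposition}

\subsection{Gaussian matrices}

A vector or matrix is \emph{standard Gaussian} if its entries are independent with density $\pi^{-1}e^{-|z|^2}$. We write $A\sim\N(\oA,\sigma^2)$ when $A=\oA+\sigma G$ with $G$ standard Gaussian. Such an $A$ has simple eigenvalues almost surely.

By \cite[Theorem~2.14]{ABBCS}, $\E\sum_j\|A_{\la_j,v_j}^{-1}\|_F^2\le n^2/\sigma^2$ for every $\oA$ and $\sigma$. In particular $\E\,\nu(A)^2\le n^2/\sigma^2$. Since $\E\|A\|_F^2=\|\oA\|_F^2+\sigma^2n^2$, the inequalities of Cauchy--Schwarz and Markov give
\begin{equation}\label{e:tail}
 \P\{\mum(A)>t\}\le\frac{nR}{t},\qquad\text{where } R:=n+\frac{\|\oA\|_F}{\sigma}.
\end{equation}

The second probabilistic ingredient is proved in Section~\ref{s:count}.

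\begin{theorem}\label{t:count}
Let $A\sim\N(\oA,\sigma^2)$, with $\oA\in\Cnn$ arbitrary. Let $z\in\C$, $r>0$ and $0<\delta<1$. With probability at least $1-\delta$, the closed disc of center $z$ and radius $r$ contains at most
\[
 \frac{4r^2}{\sigma^2}+2\log\frac{5n}{\delta}
\]
eigenvalues of $A$.
\end{theorem}

\subsection{The filtering routine}

Fix $\omega_0\in(2,3]$ such that $N\times N$ matrices can be multiplied in $O(N^{\omega_0})$ operations. For integers $m,L$ and $z\ne0$, put
\[
 h(y):=\frac{1+y+\dots+y^{m-1}}{m},\qquad p_z(y):=h(y/z)^L .
\]
On the disc of radius $|z|$, the polynomial $p_z$ is concentrated near $z$.

\begin{algorithm}[\Filter]\label{a:filter}
\ \\
{\bf Input:} $A\in\Cnn$, a power of two $m\ge16$, and integers $b,\ell$ with $1\le b\le n$ and $K:=2^\ell\ge\max\{32,n,m\}$. Put $L:=48\ell$.
\begin{enumerate}\itemsep0pt
\item Draw a standard Gaussian $x\in\C^n$. Set $\hat\rho:=\|A^{mL}x\|^{1/(mL)}$.
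\item Among the $32m$ points $z=\hat\rho\,e^{2\pi ik/(32m)}$, choose one that maximizes $\|p_z(A)x\|$.
\item Draw $\xi$ uniformly from the unit disc. Let $f(y):=p_z(y)\sum_{k=0}^L(\xi y)^k/k!$ and $B:=f(A)$. The matrix $B$ is never formed.
\item Draw a standard Gaussian $\Omega\in\C^{n\times b}$. Compute $U\in\C^{n\times b}$ with orthonormal columns whose span contains the columns of $B\Omega$. Compute $C:=U^*(BU)$.
\item Compute $C^{K^7}$ by $7\ell$ squarings, and let $y$ be a column of largest norm. Set $w:=Uy/\|y\|$ and $\zeta:=w^*Aw$.
\end{enumerate}
{\bf Output:} $(\zeta,w)$. If $\hat\rho=0$ or $y=0$, use the first coordinate vector for $w$.
\end{algorithm}

Steps 1 and 2 aim the filter at an outer eigenvalue. Step 3 breaks ties between the moduli of the eigenvalues of $B$. Steps 4 and 5 run the power method on a low-rank approximation of $B$. This needs $B$ to be close to a matrix of low rank, but it needs no gap at the edge of the filter.

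Let $N_m(A)$ be the largest number of eigenvalues of modulus at least $\rho(A)/2$ that lie in one closed disc of radius $7\rho(A)/m$. We prove the next result in Section~\ref{s:filter}.

\begin{proposition}\label{p:filter}
\Filter\ performs at most $3mL+1$ products $AX$, where $X$ has at most $b$ columns, and $O(m\ell nb+m\ell^2+\ell nb^{\omega_0-1})$ further operations. Suppose that
\[
 \|A\|_F\le1,\qquad \nu(A)\le K,\qquad N_m(A)\le b .
\]
Then, with probability at least $1-4/K$, we have $\|Aw-\zeta w\|\le K^{-20}$, and $d_\P(w,v)\le K^{-20}$ for some eigenvector $v$ of $A$.
\end{proposition}

\subsection{The global algorithms}

A \emph{block product} is a product $AX$ in which $X$ has at most $s$ columns. Let $\T(n,s)\ge n^2$ be a bound on its cost. The next algorithm does not need to know $\oA$ or $\sigma$.

\begin{algorithm}[\One]\label{a:one}
\ \\
{\bf Input:} a nonzero $A\in\Cnn$, an integer $1\le s\le n$, and $0<\e\le1/2$.\\
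Put $A':=A/\|A\|_F$. For $m=16,32,64,\dots$ do:
\begin{enumerate}\itemsep0pt
\item Set $\ell:=\lceil\log_2(n^2m^3/\e)\rceil$, $K:=2^\ell$ and $b:=\min\{n,\,2^{16}s\ell\}$.
\item Set $(\zeta,w):=\Filter(A',m,b,\ell)$ and $r:=\|A'w-\zeta w\|$.
\item If $r\le K^{-20}$, return $(\|A\|_F\,\zeta,\,w)$.
\end{enumerate}
\end{algorithm}

Its cost is governed by the quantities
\[
 m_*:=\sqrt{\frac ns}+\frac1\sigma\min\Big\{\frac{\|\oA\|}{\sqrt s},\frac{\|\oA\|_F}{s}\Big\},
 \qquad \Lambda:=\log\frac{2nm_*}{\e}.
\]

\begin{theorem}\label{t:main}
{\rm(a)} On every input with simple eigenvalues, \One\ halts almost surely. Its output $(\zeta,w)$ satisfies $\|w\|=1$ and $\|Aw-\zeta w\|\le\e\|A\|_F$. If $\mum(A)\le(n^2/\e)^5$, the output is an approximate eigenpair of $A$ and lies within distance $\e$ of an eigenpair.

{\rm(b)} Let $A\sim\N(\oA,\sigma^2)$, with $\oA$ and $\sigma>0$ arbitrary. The expected number of block products is $O(m_*\Lambda^2)$, and the expected cost is
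\begin{equation}\label{e:cost}
 O\big(m_*\Lambda^2\,\T(n,s)+\Lambda^4ns^{\omega_0-1}\big).
\end{equation}
The output fails to be an approximate eigenpair with probability at most $\e R/n^9$.
\end{theorem}

For $0\le k\le1$, let $\omega(k)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times\lceil n^k\rceil$ matrix. It equals the exponent usually written $\omega(1,k,1)$, and $\omega(1)=\omega$. Extending the bound $\omega\le9/4$ of \cite{O1}, Uzna\'nski \cite{Uz} and Amanov, van den Berg and Zuiddam \cite{ABZ} proved that
\begin{equation}\label{e:rect}
 \omega(k)\le1+k+\frac1{4k}\qquad(1/2\le k\le1).
\end{equation}

\begin{corollary}\label{c:exp}
Fix $c\ge1$, $0\le k\le1$ and $\eta>0$. Let $\e=n^{-c}$ and $s=\lceil n^k\rceil$. Let $A\sim\N(\oA,\sigma^2)$, where either $\oA=0$, or $\|\oA\|_F\le1$ and $\sigma\ge n^{-(1+k)/2}$. Then \One\ returns an approximate eigenpair with probability at least $1-n^{-c}$, at expected cost
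\[
 O\big(n^{\omega(k)+(1-k)/2+\eta}\big).
\]
In particular, for suitable $k$:
\begin{itemize}
\item[\rm(i)] the average cost is $O(n^{2.208})$, and so is the smoothed cost for $\sigma\ge n^{-0.85}$;
\item[\rm(ii)] for each fixed $\beta<1$, the smoothed cost for $\sigma\ge n^{-\beta}$ has exponent less than $9/4$;
\item[\rm(iii)] with classical multiplication, the average cost is $O(n^{5/2}\log^2n)$, and so is the smoothed cost for $\sigma\ge n^{-1/2}$.
\end{itemize}
\end{corollary}

\begin{remark}
(i) The gain over $9/4$ does not depend on \eqref{e:rect} alone. The bound $\omega(0.709)<2.092$ of \cite{O2} already gives the exponent $2.2375$. The middle row of the table in the introduction uses $\omega(1/2)<2.045$, see \cite{VXXZ}.

(ii) The smoothed analysis in \cite{BC} uses a truncated Gaussian with $\sigma\le1$. Its density is at most twice that of $\N(\oA,\sigma^2)$ by \cite[Lemma~2.18]{BC}. Our bounds on expected costs and error probabilities therefore hold for it up to a factor of two.

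(iii) The noise need not dominate the center. If $\|\oA\|\le1$ and $\sigma=\gamma/\sqrt n$, then $m_*\le(1+1/\gamma)\sqrt{n/s}$. The expected cost is again $O(n^{2.208})$ for every fixed $\gamma>0$.
\end{remark}

Let \Cert\ be the following variant of Algorithm~\ref{a:one}. When $r\le K^{-20}$, it computes $\beta=\|(A'_{\zeta,w})^{-1}\|_F$. It returns only if $\beta<\infty$ and $50\beta^2r\le1$, and otherwise it goes on to the next $m$.

\begin{theorem}\label{t:cert}
On every input with simple eigenvalues, \Cert\ halts almost surely and returns an approximate eigenpair. For $A\sim\N(\oA,\sigma^2)$, its expected cost is at most \eqref{e:cost} plus that of $1+R/n^9$ inversions of a matrix of order $n-1$.
\end{theorem}

Take, for instance, $s=1$, $\e=1/2$ and classical multiplication. For $\|\oA\|_F\le1$ and every $\sigma\le1$, the expected cost is $O(n^3+n^2\sigma^{-1}\log^2(2n/\sigma))$. This replaces the bound $O(n^8/\sigma^2)$ of \cite{BC}, with the same guarantee on the output.

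\subsection{The number of block products}

A \emph{$(q,s)$-algorithm} chooses matrices $X_1,\dots,X_q$ with at most $s$ columns each, receives $AX_i$ after choosing $X_i$, and finally outputs a unit vector. It may be randomized and adaptive, and it has unlimited computing power, but it has no other access to $A$. It \emph{succeeds} if its output makes an angle of at most $\pi/4$ with some eigenvector of $A$.

\begin{theorem}\label{t:lower}
Let $A\sim\N(0,1)$ and $1\le s\le n$.
\begin{itemize}
\item[\rm(a)] Some $(q,s)$-algorithm with $q=O(\sqrt{n/s}\,\log^2n)$ succeeds with probability at least $1/2$.
\item[\rm(b)] There is a universal $c>0$ such that, if $(q+1)^2s\le cn/\log n$, every $(q,s)$-algorithm succeeds with probability at most $1/n$.
\end{itemize}
\end{theorem}

Part (b) is not a lower bound on arithmetic cost, and it does not cover algorithms that also multiply by $A^*$.

\section{Some properties of the residual}\label{s:res}

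We prove Proposition~\ref{p:test}. Let $\|A\|_F=1$. For $|\zeta|\le1$ and a unit vector $w$, consider the matrix
\[
 (I-ww^*)(A-\zeta)(I-ww^*)+2ww^* .
\]
Since $\|A-\zeta\|\le2$, its least singular value is $1/\mu(A,\zeta,w)$. For unit vectors, $\|ww^*-vv^*\|=\sin d_\P(w,v)$. Hence, for $|\zeta|,|\la|\le1$,
\begin{equation}\label{e:lip}
 \Big|\frac1{\mu(A,\zeta,w)}-\frac1{\mu(A,\la,v)}\Big|
 \le|\zeta-\la|+6\,d_\P(w,v)\le7\,\dist\big((\zeta,w),(\la,v)\big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:test}]
(a) In an orthonormal basis starting with $w$,
\[
 A-\zeta=\begin{bmatrix}0&a^*\\ g&D\end{bmatrix},\qquad \|a\|\le1,\quad\|g\|=r,\quad\|D^{-1}\|\le\beta .
\]
The map $y\mapsto D^{-1}((a^*y)y-g)$ sends the ball $\|y\|\le2\beta r$ into itself, because $4\beta^2r\le1$. By Brouwer's theorem it has a fixed point $y$. Then $\la:=\zeta+a^*y$ is an eigenvalue of $A$ with eigenvector $v$ proportional to $(1,y)$. This eigenpair is at distance at most $3\beta r$ from $(\zeta,w)$. By \eqref{e:lip},
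\[
 \frac1{\mu(A,\la,v)}\ge\frac1\beta-21\beta r\ge\frac1{2\beta}.
\]
Since $3\beta r\le1/(10\beta)$, criterion \eqref{e:smale} applies.

(b) Unless $\zeta$ is an eigenvalue, we have $w=\sum_j(\la_j-\zeta)^{-1}P_j(A-\zeta)w$. In either case, \eqref{e:cond} gives an eigenpair $(\la,v)$ with $|\la-\zeta|\le2ntr$. Hence $\|(A-\la)w\|\le3ntr$.

Let $w'$ be the component of $w$ in $v^\perp$. Then $A_{\la,v}w'$ is the component of $(A-\la)w$ in $v^\perp$, so $\sin d_\P(w,v)=\|w'\|\le3nt^2r$. The distance between the two pairs is thus at most $7nt^2r\le1/(14t)$. Now \eqref{e:lip} gives $\mu(A,\zeta,w)\le2t$. Therefore $\beta^2\le4nt^2$ and $50\beta^2r\le1$.
\end{proof}

\section{Proof of Proposition~\ref{p:filter}}\label{s:filter}

We shall use, here and in Section~\ref{s:count}, a standard estimate. If $X$ is a fixed matrix of order $N$ plus a standard Gaussian one, then
\begin{equation}\label{e:inv}
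 \P\{\|X^{-1}\|_F>t\}\le N^2/t^2 .
\end{equation}
Indeed, the norm of the $i$th row of $X^{-1}$ is the reciprocal of the distance from the $i$th column of $X$ to the span of the others. That distance is less than $\sqrt N/t$ with probability at most $N/t^2$.

\subsection{The cost}

Step 1 computes the vectors $A^jx$ for $j\le mL$. The coefficients of $h^L$ are obtained by $L$ moving sums, in $O(mL^2)$ operations. After grouping the indices $j$ modulo $32m$, all the vectors $p_z(A)x$ are obtained by $n$ fast Fourier transforms of length $32m$. So Step 2 needs no further product with $A$, and costs $O(nm\ell+m\ell^2)$.

Since $\deg f\le mL$, each of $B\Omega$ and $BU$ takes at most $mL$ products and $O(mLnb)$ other operations. A recursive Householder QR factorization gives $U$ in $O(nb^{\omega_0-1})$ operations \cite{DDH}, and the product $U^*(BU)$ has the same cost. The squarings cost $O(\ell b^{\omega_0})$. One last product gives $Aw$.

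\subsection{Aiming the filter}

Assume from now on the three hypotheses of the proposition, and write $\rho=\rho(A)>0$. By \eqref{e:cond},
\[
 \kappa:=\sum_j\|P_j\|\le K^3 .
\]
We also note that $2^{-L}=K^{-48}$ and $K\le e^{L/64}$.

Except with probability $2n/K^2\le2/K$, we have $\|x\|\le K$ and $|u_j^*x|\ge\|u_j\|/K$ for all $j$. Assume this. Then every polynomial $g$ satisfies
\begin{equation}\label{e:probe}
 K^{-1}\max_j|g(\la_j)|\le\|g(A)x\|\le K^4\max_j|g(\la_j)| .
\end{equation}
The left inequality follows from $u_j^*g(A)x=g(\la_j)u_j^*x$, and the right one from $g(A)=\sum_jg(\la_j)P_j$. Taking $g(y)=y^{mL}$ gives
\[
 e^{-1/(16m)}\le\hat\rho/\rho\le e^{1/(16m)} .
\]

Let $|z|=\hat\rho$, and let $y=\la/z$ for an eigenvalue $\la$. Then $|y|^k\le1.07$ for $0\le k\le m$. Consequently
\begin{equation}\label{e:h}
 |h(y)-1|\le0.54\,m|y-1|,\qquad |h(y)|\le\frac{2.07}{m|y-1|}.
\end{equation}
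Take $\la$ of modulus $\rho$, and take the point $z$ of Step 2 nearest to it. Then
\[
 |y-1|\le\frac{1.07}{16m}+\frac{\pi}{32m}\le\frac{0.17}m,
\]
so $|h(y)|\ge0.9$. Applying \eqref{e:probe} twice, we see that the point $z$ actually chosen satisfies
\[
 F:=\max_j|p_z(\la_j)|\ge K^{-5}\,0.9^L\ge0.8^L .
\]
Let $J:=\{j:|\la_j-z|\le6\hat\rho/m\}$. By \eqref{e:h},
\begin{equation}\label{e:out}
 |p_z(\la_j)|\le0.4^L\le K^{-48}F\qquad(j\notin J).
\end{equation}
The eigenvalues indexed by $J$ lie in a disc of radius $7\rho/m$. As $m\ge16$, their moduli are at least $5\hat\rho/8\ge\rho/2$. Hence $|J|\le N_m(A)\le b$.

\subsection{Separating the moduli}

For $i\ne j$, the real random variable $\operatorname{Re}(\xi(\la_i-\la_j))$ has density at most $2/(\pi|\la_i-\la_j|)\le2K/\pi$. Take a union bound over at most $n^2/2$ pairs. Except with probability $1/K$, the numbers
\[
 \log|p_z(\la_j)|+\operatorname{Re}(\xi\la_j),\qquad\text{for } p_z(\la_j)\ne0,
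\]
differ pairwise by more than $K^{-4}$. Assume this.

On the unit disc, the Taylor polynomial of degree $L$ of $e^y$ has error at most $2^{-L}$. Its modulus therefore lies in $[1/3,3]$, and the logarithm of its modulus is within $6K^{-48}$ of $\operatorname{Re}y$. It follows that the numbers $\log|f(\la_j)|$, for $f(\la_j)\ne0$, differ pairwise by at least $K^{-5}$. Also $\max_j|f(\la_j)|\ge F/3$.

Multiplying $B$ by a nonzero scalar, with $U$ unchanged, does not change the line $\C w$. So we may rescale $f$ and renumber the eigenvalues to obtain, using \eqref{e:out},
\begin{equation}\label{e:f}
 f(\la_1)=1,\qquad |f(\la_j)|\le e^{-K^{-5}}\ \ (j\ne1),\qquad |f(\la_j)|\le9K^{-48}\ \ (j\notin J).
\end{equation}

\subsection{Compressing and squaring}

Write $B=B_0+E$ with $B_0:=\sum_{j\in J}f(\la_j)P_j$. Then $B_0$ has rank at most $b$, and $\|E\|\le9\kappa K^{-48}\le K^{-44}$. Choose $W\in\C^{n\times b}$, independently of $\Omega$, with orthonormal columns and $B_0=B_0WW^*$.

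The matrix $W^*\Omega$ is standard Gaussian. By Markov's inequality and \eqref{e:inv}, except with probability $2K^{-2}\le1/K$, both $\|\Omega\|$ and $\|(W^*\Omega)^{-1}\|$ are at most $K^2$. Assume this. We have
\[
 B_0=B_0\Omega(W^*\Omega)^{-1}W^*=(B\Omega-E\Omega)(W^*\Omega)^{-1}W^*
\]
and $(I-UU^*)B\Omega=0$. Therefore $\tilde B:=UU^*B$ satisfies
\[
 \eta:=\|B-\tilde B\|\le\|E\|(1+K^4)\le K^{-39}.
\]

Put $N:=K^7$. By \eqref{e:f}, $\|B^j\|\le\kappa$ for all $j\ge0$. Expanding $(B+(\tilde B-B))^N$ gives
\[
 \|\tilde B^N-B^N\|\le\kappa\big((1+\kappa\eta)^N-1\big)\le2N\kappa^2\eta\le2K^{-26}.
\]
Again by \eqref{e:f}, $\|B^N-P_1\|\le K^3e^{-K^2}\le K^{-26}$. Since $\tilde BU=UC$, we have $\tilde B^NU=UC^N$, and so
\begin{equation}\label{e:pow}
 \|UC^N-P_1U\|\le K^{-25}.
\end{equation}

Let $v_1$ have norm one. From $Bv_1=v_1$ we get $\|v_1-UU^*v_1\|\le\eta$. Hence
\[
 \|P_1U\|\ge\|P_1UU^*v_1\|\ge1-\kappa\eta\ge1/2,
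\]
and some column of $P_1U$ has norm at least $1/(2\sqrt K)$. By \eqref{e:pow}, the largest column $Uy$ of $UC^N$ has norm at least $1/K$, and it lies within $K^{-25}$ of the line $\C v_1$. Thus $\sin d_\P(w,v_1)\le K^{-24}$. Finally, $\zeta=w^*Aw$ minimizes the residual of $w$, so
\[
 \|Aw-\zeta w\|\le\|(A-\la_1)w\|\le2K^{-24}.
\]
The events we have excluded have total probability at most $4/K$. \qed

\section{Proof of Theorem~\ref{t:count}}\label{s:count}

We compare the logarithm of a random determinant with the deterministic function
\[
 \Phi(M):=\max_{t\ge0}\big(\log\det(t+M^*M)-t\big),\qquad M\in\Cnn .
\]
The maximum is finite, and it is attained at a point where $t+M^*M$ is positive definite.

\subsection{Two lemmas on $\Phi$}

\begin{lemma}\label{l:concave}
For all $w\in\C$, we have $\Phi(M+w)+\Phi(M-w)\le2\Phi(M)+2|w|^2$.
\end{lemma}

\begin{proof}
Let $t_\pm$ attain the maxima for $M\pm w$, and let $H_\pm:=t_\pm+(M\pm w)^*(M\pm w)$. Then $(H_++H_-)/2=t+M^*M$ with $t:=(t_++t_-)/2+|w|^2$. By the concavity of $\log\det$,
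\[
 \tfrac12\big(\Phi(M+w)+\Phi(M-w)\big)\le\log\det(t+M^*M)-t+|w|^2\le\Phi(M)+|w|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:mom}
Let $X\sim\N(M,1)$ and $0<\eta\le1$. Then
\[
 \E|\det X|^2\le4n^2e^{\Phi(M)},\qquad \E\,\det(\eta^2+X^*X)^{-1}\le\eta^{-2}e^{-\Phi(M)} .
\]
\end{lemma}

\begin{proof}
Write $X=M+G$. For the first bound we may assume, by unitary invariance, that $M$ is diagonal with entries $s_i\ge0$. Then
\[
 \det X=\sum_{I\subseteq\{1,\dots,n\}}\det G_{I,I}\prod_{i\notin I}s_i .
\]
The principal minors are orthogonal in $L^2$, and $\E|\det G_{I,I}|^2=|I|!$. Writing $\det(t+M^*M)=\sum_ka_kt^k$, we obtain
\begin{equation}\label{e:second}
 \E|\det X|^2=\sum_{k=0}^na_k\,k! .
\end{equation}
The $a_k$ are nonnegative, so the choice $t=k$ shows that $a_kk^ke^{-k}\le e^{\Phi(M)}$, with $0^0=1$. Also $k!\le e\sqrt n\,k^ke^{-k}$ for $0\le k\le n$. The first bound follows, since $e\sqrt n(n+1)\le4n^2$.

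For the second bound we use $\det H^{-1}=\pi^{-n}\int_{\C^n}e^{-v^*Hv}dv$, valid for positive definite $H$. The vector $Xv$ is Gaussian with mean $Mv$ and covariance $\|v\|^2I$. Hence
\[
 \E\,\det(\eta^2+X^*X)^{-1}
 =\pi^{-n}\int_{\C^n}\frac{e^{-\eta^2\|v\|^2}}{(1+\|v\|^2)^n}\exp\Big(-\frac{\|Mv\|^2}{1+\|v\|^2}\Big)dv .
\]
Substitute $x=v/\sqrt{1+\|v\|^2}$, so that $dv=(1+\|v\|^2)^{n+1}dx$. The right-hand side becomes
\[
 \pi^{-n}\int_{\|x\|<1}(1+\|v\|^2)\,e^{-\eta^2\|v\|^2}\,e^{-\|Mx\|^2}dx .
\]
Now $e^{\eta^2\|v\|^2}\ge1+\eta^2\|v\|^2\ge\eta^2(1+\|v\|^2)$. Moreover, $1\le e^{t(1-\|x\|^2)}$ on the unit ball for every $t\ge0$. The last expression is therefore at most $\eta^{-2}e^t\det(t+M^*M)^{-1}$. Take for $t$ the maximizer in the definition of $\Phi(M)$.
\end{proof}

\subsection{Counting with Jensen's formula}

\begin{proof}[Proof of Theorem~\ref{t:count}]
By scaling we may assume $\sigma=1$. Put $M:=\oA-z$ and $X:=A-z$. Let $N$ be the number of eigenvalues in the disc, and let $\langle\,\cdot\,\rangle$ denote the mean over the circle $|w|=er$. Jensen's formula for the polynomial $\det(X-w)$ gives
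\begin{equation}\label{e:jensen}
 2N\le\big\langle\log|\det(X-w)|^2\big\rangle-\log|\det X|^2 .
\end{equation}

By Lemma~\ref{l:mom}, the random variable $Z:=\langle|\det(X-w)|^2e^{-\Phi(M-w)}\rangle$ has mean at most $4n^2$. So $Z\le8n^2/\delta$ except with probability $\delta/2$. In that case, the concavity of the logarithm and Lemma~\ref{l:concave} give
\[
 \big\langle\log|\det(X-w)|^2\big\rangle\le\log Z+\langle\Phi(M-w)\rangle\le\log\frac{8n^2}\delta+\Phi(M)+e^2r^2 .
\]

Next put $\eta^2:=\delta/(4n^2)$. By \eqref{e:inv} and Lemma~\ref{l:mom}, except with probability $\delta/4+\delta/4$ we have
\[
 \eta\|X^{-1}\|_F\le1\qquad\text{and}\qquad\det(\eta^2+X^*X)\ge\tfrac14\delta\eta^2e^{\Phi(M)} .
\]
The first of these implies $\det(\eta^2+X^*X)\le e|\det X|^2$. Thus
\[
 \log|\det X|^2\ge\Phi(M)-\log\frac{16en^2}{\delta^2}.
\]
Substituting in \eqref{e:jensen} yields $2N\le e^2r^2+\log(128e\,n^4/\delta^3)\le8r^2+4\log(5n/\delta)$.
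\end{proof}

\section{Proof of Theorems~\ref{t:main} and~\ref{t:cert}}\label{s:proof}

\subsection{The block is wide enough}

\begin{lemma}\label{l:wide}
Let $A\sim\N(\oA,\sigma^2)$, let $m\ge\max\{16,m_*\}$ be a power of two, and let $\ell,K,b$ be as in Algorithm~\ref{a:one}. Then $\P\{N_m(A)>b\}\le2/m^2$.
\end{lemma}

\begin{proof}
We may assume $\sigma=1$. We may also assume $\ell<n$, since otherwise $b=n$. Write $A=\oA+G$. The standard bound for real Gaussian matrices, applied to the real and imaginary parts, gives $\E\|G\|\le2\sqrt{2n}$. By Gaussian concentration, $\|G\|\le4\sqrt n$ except with probability $e^{-n}\le2^{-\ell}\le1/m^2$. Assume this, and put
\[
 \Gamma:=\min\{\|\oA\|,\|\oA\|_F/\sqrt s\}+4\sqrt n\le4m\sqrt s .
\]
The $s$ largest singular values of $A$ sum to at most $s\Gamma$. By Weyl's majorant theorem, so do the $s$ largest moduli of its eigenvalues. Hence fewer than $s$ eigenvalues have modulus greater than $\Gamma$. If $\rho(A)>2\Gamma$, it follows that $N_m(A)<s\le b$.

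Otherwise $\rho(A)\le8m\sqrt s$, and the discs in the definition of $N_m(A)$ have radius at most $56\sqrt s$. Consider the points $\sqrt s\,(j+ik)$ with integers $|j|,|k|\le8m$. There are at most $300m^2$ of them. A disc of radius at most $56\sqrt s$ that contains an eigenvalue is contained in the disc of radius $113\sqrt s$ around one of these points.

Apply Theorem~\ref{t:count} to each of these fixed discs, with $\delta=K^{-2}$. Except with probability $300m^2/K^2\le1/m^2$, each of them contains at most
\[
 4\cdot113^2s+2\log(5nK^2)\le2^{16}s\ell
\]
eigenvalues. Since also $N_m(A)\le n$, we get $N_m(A)\le b$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

We call the pass through the loop with parameter $m$ \emph{round $m$}. Note that $\nu(A')=\mum(A)$ and $N_m(A')=N_m(A)$.

(a) For all large $m$ we have $K\ge\mum(A)$ and $b=n$. By Proposition~\ref{p:filter}, each such round then stops the algorithm with probability at least $1/2$. So the algorithm halts almost surely, and it does so with $r\le K^{-20}\le\e$.

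Suppose that $\mum(A)\le K^5$ in a round where $r\le K^{-20}$. Since $200nK^{15}\le K^{18}$, Proposition~\ref{p:test} applies with $t=K^5$. The pair is then an approximate eigenpair, and it lies within distance $7nK^{-10}\le\e$ of an eigenpair. As $K\ge n^2/\e$ in every round, this proves (a).

(b) By (a) and \eqref{e:tail}, the probability of error is at most $nR(\e/n^2)^5\le\e R/n^9$.

Let $m_1$ be the least power of two with $m_1\ge\max\{16,m_*\}$, so that $m_1\le16m_*$. Both $\|\oA\|$ and $\|\oA\|_F/\sqrt s$ are at least $\|\oA\|_F/\sqrt n$. Hence $\|\oA\|_F/\sigma\le\sqrt{ns}\,m_*$ and $R\le2nm_*$. For $m\ge m_1$, the probability that the algorithm goes past round $m$ is at most
\begin{equation}\label{e:past}
 \P\{\mum(A)>K\}+\P\{N_m(A)>b\}+\frac4K\le\frac{2n^2m}{K}+\frac2{m^2}+\frac4K\le\frac5{m^2}.
\end{equation}
Here we used Proposition~\ref{p:filter}, \eqref{e:tail} and Lemma~\ref{l:wide}.

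A product with $b$ columns splits into $O(\ell)$ block products. Round $m$ therefore uses $O(m\ell^2)$ block products and $O(m\ell^2ns+\ell^3ns^{\omega_0-1})$ further operations, where $\ell=O(\Lambda+\log m)$. The rounds $m\le m_1$, of which there are $O(\Lambda)$, use $O(m_*\Lambda^2)$ block products in all. Their total cost is within \eqref{e:cost}, because $ns\le\T(n,s)$.

By \eqref{e:past}, a round $m>m_1$ is executed with probability at most $20/m^2$. Summing over powers of two, the later rounds contribute in expectation $O(\Lambda^2)$ block products and $O(\Lambda^2ns+\Lambda^3ns^{\omega_0-1})$ further operations. \qed

\subsection{Proof of Corollary~\ref{c:exp}}

The hypotheses give
\[
 m_*\le2n^{(1-k)/2},\qquad \Lambda=O(\log n),\qquad R\le2n .
\]
So the probability of error is at most $\e$, and the first term of \eqref{e:cost} has the stated order.

For the second term, take $\omega_0$ close to $\omega$. A square product splits into about $n^{1-k}$ block products, so $\omega\le\omega(k)+1-k$. Since $\omega\ge2$,
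\[
 1+k(\omega-1)=\omega-(1-k)(\omega-1)\le\omega-(1-k)\le\omega(k).
\]
This proves the general bound.

By \eqref{e:rect}, for $1/2\le k\le1$,
\[
 \omega(k)+\frac{1-k}2\le\frac32+\frac k2+\frac1{4k}.
\]
At $k=1/\sqrt2$ the right-hand side equals $3/2+1/\sqrt2=2.2071\ldots$, and $(1+k)/2>0.85$. This proves (i). The right-hand side is less than $9/4$ for all $1/2<k<1$, so $k=\max\{1/\sqrt2,\,2\beta-1\}$ gives (ii). For (iii), use \eqref{e:cost} with $s=1$ and $\T(n,1)=O(n^2)$. \qed

\subsection{Proof of Theorem~\ref{t:cert}}

The output is correct by Proposition~\ref{p:test}(a). If $r\le K^{-20}$ and $\mum(A)\le K^5$, the additional test is passed, by Proposition~\ref{p:test}(b). Hence the proof of termination and the bound \eqref{e:past} remain valid.

The matrix of $A'_{\zeta,w}$ is obtained with one Householder reflection, in $O(n^2)$ operations. At most one test is passed, and a test can fail in round $m$ only if $\mum(A)>(n^2m^3)^5$. By \eqref{e:tail}, the expected number of inversions is at most
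\[
 1+\sum_m\frac{nR}{n^{10}m^{15}}\le1+\frac R{n^9}.\tag*{\qed}
\]

\section{Proof of Theorem~\ref{t:lower}}\label{s:lower}

For part (a), call \Filter\ once on $A/(2n)$, with $m=m_1$ and with $\ell,b$ as in Algorithm~\ref{a:one} for $\e=1/2$. This uses $A$ only through $O(\sqrt{n/s}\log^2n)$ block products. The three hypotheses of Proposition~\ref{p:filter} fail with probabilities at most $1/4$, $4n^4/K^2$ and $2/m^2$. The first two bounds follow from Markov's inequality and the third from Lemma~\ref{l:wide}. The probability of success is thus at least $1/2$.

The rest of this section proves part (b). We plant an eigenpair $(\la,v)$ and show that the overlap of $v$ with the queries grows slowly. We then pass from the planted eigenpair to the eigenpairs of a Gaussian matrix.

\subsection{Reductions}

We rescale so that $A\sim\N(0,1/n)$, and we denote this law by $\P$. By conditioning on the algorithm's random choices, we may assume that it is deterministic. Put
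\[
 Q:=q+1,\qquad D:=Qs,\qquad \gamma:=10\log n,\qquad \tau:=4\sqrt{(\log n)/n}.
\]
For small $c$ we have $D\le n/2$ and $\tau\le1/Q$.

We treat the output as a query made in round $Q$. After orthogonalizing and padding, the queries form an orthonormal sequence $x_1,\dots,x_D$ whose span contains the output. The vectors $x_{is+1},\dots,x_{(i+1)s}$ are determined by $Ax_1,\dots,Ax_{is}$. Let $\F_j$ be generated by $Ax_1,\dots,Ax_j$, and let $\Pi_j$ be the orthogonal projector onto the span of $x_1,\dots,x_j$. Under $\P$, the vector $Ax_j$ is independent of $\F_{j-1}$ and is centered Gaussian with covariance $I/n$.

Fix $\la$ with $|\la|^2\le1+\tau$. For a unit vector $v$, put
\[
 S_j:=\|\Pi_jv\|^2,\qquad r_j:=\la v-A\Pi_jv .
\]
If the algorithm succeeds, then $S_D\ge1/2$ for some eigenvector $v$.

Let $\P_{\la,v}$ be the Gaussian law conditioned on $Av=\la v$. It is the law of $\la vv^*+A(I-vv^*)$ under $\P$. Let $\P_\la$ be the joint law of $(v,A)$ when $v$ is uniform on the unit sphere and $A\sim\P_{\la,v}$.

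\subsection{The likelihood ratio}

Let $\varphi_T(y):=(n/(\pi T))^ne^{-n\|y\|^2/T}$ for $y\in\C^n$. For $1/2<T\le1$ define
\[
 Z^T_j:=\frac{\varphi_{T-S_j}(r_j)}{\varphi_T(\la v)}\ \text{ if } S_j\le\tfrac12,\qquad Z_j^T:=0\ \text{ otherwise,}
\]
and write $Z_j:=Z^1_j$. We need two facts.

First, $\E Z^T_j\le1$ under $\P$. Indeed, $r_j=r_{j-1}-(x_j^*v)Ax_j$, and $|x_j^*v|^2=S_j-S_{j-1}$ is $\F_{j-1}$-measurable. Since $\varphi_a*\varphi_b=\varphi_{a+b}$, the sequence $Z_j^T$ is a supermartingale, and it starts at $1$.

Second, on the event $\{S_j\le1/2\}$, $Z_j$ is the density of $\P_{\la,v}$ with respect to $\P$ on $\F_j$. For queries fixed in advance this is Bayes' formula for a nondegenerate Gaussian vector. Indeed, $Av$ has density $\varphi_1$, and its conditional density given the answers is $\varphi_{1-S_j}(\,\cdot-A\Pi_jv)$. The adaptive case follows by the chain rule. Under either law, the conditional distribution of each answer given the earlier ones is the same as if the queries had been fixed in advance.

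\begin{lemma}\label{l:lr}
For each $j$ and $v$, except on an event of $\P_{\la,v}$-probability at most $e^{-\gamma}$, the inequality $S_j\le1/2$ implies
\[
 \log Z_j\le-n(1+3/Q)\log(1-S_j)+2Q\gamma .
\]
\end{lemma}

\begin{proof}
Let $\theta:=1/(2Q)$ and $T:=1/(1+\theta)$. By the two facts above,
\[
 \P_{\la,v}\{S_j\le\tfrac12,\ Z^T_j>e^\gamma Z_j\}\le e^{-\gamma}\,\E Z_j^T\le e^{-\gamma}.
\]
Suppose then that $S:=S_j\le1/2$ and $Z^T_j\le e^\gamma Z_j$. Put $u:=S/(1-S)\le2S$ and $a:=\|r_j\|^2/(1-S)$. Using $(T-S)/T=(1-S)(1-\theta u)$, we find
\begin{align*}
 \tfrac1n\log Z_j&=-\log(1-S)+|\la|^2-a,\\
 \tfrac1n\log(Z_j^T/Z_j)&=-\log(1-\theta u)+\theta|\la|^2-\frac{\theta a}{(1-S)(1-\theta u)} .
\end{align*}
The second quantity is at most $\gamma/n$, and $-\log(1-\theta u)\ge\theta u$. Therefore
\[
 a\ge(1-\theta u)\big(S+(1-S)|\la|^2\big)-\frac{\gamma}{n\theta}.
\]
Since $|\la|^2\le1+\tau\le2$, this gives
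\[
 |\la|^2-a\le\tau S+2\theta u+\frac{\gamma}{n\theta}\le\frac{3S}{Q}+\frac{2Q\gamma}{n}.
\]
To finish, use $S\le-\log(1-S)$.
\end{proof}

\subsection{The growth of the overlap}

\begin{lemma}\label{l:growth}
If $c$ is small enough, then $\P_\la\{S_D\ge1/2\}\le n^{-9}$.
\end{lemma}

\begin{proof}
Put $Y_i:=-\log(1-S_{is})$. Define $y_0:=0$ and
\[
 ny_{i+1}:=n(1+3/Q)\,y_i+2Q\gamma+D\log(en)+\gamma .
\]
The $y_i$ increase, and $y_Q\le e^3Q^2(3\gamma+s\log(en))/n$. So $y_Q<\log2$ when $c$ is small.

Let $0\le i<Q$ and $d:=(i+1)s$. Suppose first that $A\sim\P$ and that $v$ is uniform and independent of $A$. Then $S_d$ has the $\mathrm{Beta}(d,n-d)$ distribution, whose density is at most $(n-d)n^{d-1}(1-x)^{n-d-1}$. Hence, for $0\le y\le1$, the event $Y_{i+1}>y$ has probability at most
\[
 n^de^{-(n-d)y}\le(en)^De^{-ny}.
\]

For fixed $v$, the event $\{Y_i\le y_i,\ Y_{i+1}>y_{i+1}\}$ belongs to $\F_{is}$ and is contained in $\{S_{is}\le1/2\}$. We change measure with the density $Z_{is}$, bound that density by Lemma~\ref{l:lr}, and average over $v$. This gives
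\[
 \P_\la\{Y_i\le y_i,\ Y_{i+1}>y_{i+1}\}
 \le e^{-\gamma}+e^{n(1+3/Q)y_i+2Q\gamma}\,(en)^De^{-ny_{i+1}}=2e^{-\gamma}.
\]
Since $Y_0=y_0$, summing over $i$ yields $\P_\la\{Y_Q>y_Q\}\le2Qe^{-\gamma}\le n^{-9}$.
\end{proof}

\subsection{Back to the Gaussian matrix}

Draw $A\sim\P$, and choose one of its $n$ eigenpairs $(\la,v)$ uniformly, with $v$ a unit vector of uniformly random phase. By unitary invariance, $v$ is uniform on the sphere and independent of $\la$. By \cite[Lemma~6.6]{BC}, the conditional law of $A$ given $(\la,v)$ has density
\[
 W:=\frac{|\det A_{\la,v}|^2}{\E_{\la,v}|\det A_{\la,v}|^2}
\]
with respect to $\P_{\la,v}$.

We claim that $\E_{\la,v}W^2\le n^3$. Under $\P_{\la,v}$, the operator $\sqrt n\,A_{\la,v}$ is distributed as $G-z$, where $G$ is standard Gaussian of order $N=n-1$ and $z=\sqrt n\,\la$. Put $x:=|z|^2$. By \eqref{e:second},
\[
 \E|\det(G-z)|^2=N!\sum_{j=0}^N\frac{x^j}{j!}.
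\]
The formula of Akemann and Vernizzi \cite{AV} states that, with $k(z,z'):=\sum_{j=0}^{N+1}(z\overline{z'})^j/j!$,
\[
 \E|\det(G-z)\det(G-z')|^2=N!\,(N+1)!\;\frac{k(z,z)k(z',z')-|k(z,z')|^2}{|z-z'|^2}.
\]
Apply Lagrange's identity to the numerator and let $z'\to z$. We obtain
\[
 \E|\det(G-z)|^4=N!\,(N+1)!\sum_{0\le j<l\le N+1}\frac{(l-j)^2x^{j+l-1}}{j!\,l!}
 \le(N+1)^3\Big(N!\sum_{j=0}^N\frac{x^j}{j!}\Big)^2,
\]
which proves the claim.

By Kostlan's theorem \cite{Kos}, the numbers $n|\la_j|^2$ are distributed, up to order, as independent Gamma variables with parameters $1,\dots,n$. Chernoff's bound then gives
\[
 \P\{\rho(A)^2>1+\tau\}\le ne^{-n\tau^2/4}=n^{-3}.
\]
Outside this event, success requires that one of the $n$ eigenpairs satisfies $|\la|^2\le1+\tau$ and $S_D\ge1/2$. By the Cauchy--Schwarz inequality and Lemma~\ref{l:growth}, the probability of success is at most
\[
 n^{-3}+n\sup_{|\la|^2\le1+\tau}\E_\la\big[W\,\mathbf 1_{\{S_D\ge1/2\}}\big]
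 \le n^{-3}+n\cdot n^{3/2}\cdot n^{-9/2}\le\frac1n.\tag*{\qed}
\]

{\small
\begin{thebibliography}{99}\itemsep0pt

\bibitem{AV} G.~Akemann and G.~Vernizzi. Characteristic polynomials of complex random matrix models. {\em Nuclear Phys. B}, 660:532--556, 2003.

\bibitem{ABZ} A.~Amanov, M.~van den Berg, and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem{ABBCS} D.~Armentano, C.~Beltr\'an, P.~B\"urgisser, F.~Cucker, and M.~Shub. A stable, polynomial-time algorithm for the eigenpair problem. {\em J. Eur. Math. Soc.}, 20:1375--1437, 2018. Numbering as in arXiv:1505.03290.

\bibitem{BCW} A.~Bakshi, K.~L. Clarkson, and D.~P. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. arXiv:2202.05120, 2022.

\bibitem{BGKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. {\em Found. Comput. Math.}, 23, 2023. arXiv:1912.08805.

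\bibitem{BYZ} S.~Belinschi, Z.~Yin, and P.~Zhong. The Brown measure of a sum of two free random variables, one of which is triangular elliptic. {\em Adv. Math.}, 441, 2024.

\bibitem{BC} P.~B\"urgisser and F.~Cucker. A stable, polynomial-time algorithm for the eigenpair problem. arXiv:1410.0116, 2014.

\bibitem{CZ} K.~Chen and Z.~Zhang. The empirical spectral distribution of i.i.d.\ random matrices with random perturbations. arXiv:2410.21919, 2024.

\bibitem{Col1} M.~J. Colbrook. Deterministic regularisation of the nonsymmetric eigenproblem. arXiv:2611.28614, 2026.

\bibitem{Col2} M.~J. Colbrook. Schur decomposition with logarithmic precision in cubic time up to logarithmic factors. arXiv:2611.29923, 2026.

\bibitem{DDH} J.~Demmel, I.~Dumitriu, and O.~Holtz. Fast linear algebra is stable. {\em Numer. Math.}, 108:59--91, 2007.

\bibitem{EJ} L.~Erd\H{o}s and H.~C. Ji. Wegner estimate and upper bound on the eigenvalue condition number of non-Hermitian random matrices. arXiv:2301.04981, 2023.

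\bibitem{HS} M.~Hager and J.~Sj\"ostrand. Eigenvalue asymptotics for randomly perturbed non-selfadjoint operators. {\em Math. Ann.}, 342:177--243, 2008.

\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. {\em SIAM Rev.}, 53:217--288, 2011.

\bibitem{KW} P.~Kacham and D.~P. Woodruff. Faster algorithms for Schatten-$p$ low rank approximation. arXiv:2407.11959, 2024.

\bibitem{Kos} E.~Kostlan. On the spectra of Gaussian matrices. {\em Linear Algebra Appl.}, 162--164:385--388, 1992.

\bibitem{O1} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem{O2} OpenAI. Complex matrix multiplication below 2.258 and rectangular bounds. Preprint, github.com/openai/math, 2026.

\bibitem{Saad} Y.~Saad. {\em Numerical Methods for Large Eigenvalue Problems}. Revised edition, SIAM, 2011.

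\bibitem{SSZ} R.~Shah, N.~Srivastava, and E.~Zeng. Sparse pseudospectral shattering. Preprint, 2024.

\bibitem{SER} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221, 2018.

\bibitem{Uz} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

\bibitem{VXXZ} V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. New bounds for matrix multiplication: from alpha to omega. In {\em Proc. SODA}, 2024.

\bibitem{Zh} Y.~Zhang. Eigenvalue and eigenvector approximation for random matrices using low-degree polynomials. arXiv:2609.28781, 2026.

\end{thebibliography}
}

\end{document}
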